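# Diffusion Scattering on Graphs Is Stable Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A stability guarantee for a graph representation should survive refinement of the graph and deepening of the network. The guarantee of Gama, Ribeiro and Bruna for diffusion scattering survives neither: it diverges as the spectral gap closes, and it grows with the number of layers. They asked for bounds that remain valid when the gap vanishes.

We prove that if two graph Laplacians agree as quadratic forms up to a factor $1+\delta$, then their diffusion scattering transforms differ by at most $100\,\delta$ on unit signals. This holds for every size, spectral gap, number of scales and depth. In the original diffusion distance $\mathrm d$, with gap $\gamma$ and $m$ layers, we replace the original order $\sqrt{m\mathrm d/\gamma}+(m/\gamma)^{3/2}\mathrm d$ by $\mathrm d/\gamma$, and we show that this is optimal. The main tool is a paraproduct inequality that holds on every weighted graph with the same constant.

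## 1 Introduction

Scattering transforms are convolutional networks whose filters are fixed wavelets. Since nothing is learned, one can prove that they respond mildly to deformations of the domain (Mallat, 2012; Bruna & Mallat, 2013). Gama, Ribeiro & Bruna (2018), referred to below as GRB, carried this program to graphs using diffusion wavelets. For two graphs at diffusion distance $\mathrm d$ with spectral gaps of order $\gamma$, their main theorem bounds the change in an $m$-layer representation $\Phi$ by a multiple of
$$\Big(\sqrt{m\,\mathrm d/\gamma}+(m/\gamma)^{3/2}\,\mathrm d\Big)\|x\|. \tag{1}$$
The number of nodes $n$ does not appear, but it enters through the gap. On a cycle, $\gamma^{-3/2}$ is of order $n^3$. GRB name as open directions the treatment of vanishing gaps, notably on regular graphs, and stability in a Gromov–Hausdorff distance.

We keep their transform unchanged and have three goals: (i) to prove a bound in which the gap, the number of scales $J$ and the depth play no part; (ii) to find the correct order of (1); (iii) to decide whether the Gromov–Hausdorff distance can be used instead. For (i) we measure deformation by the relative change $\delta$ of the Laplacian quadratic form. This covers small relative changes of the edge weights, and also spectral sparsification, which may delete most edges. Our main result, Theorem 5.4, is
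$$\|\Phi_G(x)-\Phi_{G'}(x)\|\le 100\,\min\Big\{\delta,\ \frac{\mathrm d}{\gamma},\ \lceil\log_2 2J\rceil\,\mathrm d_*\Big\}\|x\|,$$
where $\mathrm d_*$ is the largest diffusion distance over dyadic times. The first entry achieves (i). The second, with a matching lower bound, achieves (ii). For (iii) we show that no bound independent of $n$ exists.

The change of distance in (i) cannot be avoided. We give regular weighted graphs whose diffusion distance at any fixed time tends to zero while their representations stay apart.

## 2 Related Work

Graph scattering with spectral wavelets is due to Zou & Lerman (2020), and with diffusion wavelets to GRB. Perlmutter et al. (2023) extend the GRB analysis to asymmetric diffusions, and Chew et al. (2024) extend it to measure spaces. Their wavelet stability constants still depend on the gap.

The closest gap-free result is that of Gama, Bruna & Ribeiro (2019). It treats general wavelet families under relative perturbations $S+E^*S+SE$ of a shift operator $S$. It requires $E$ to be close to a multiple of the identity, and its constant depends on the numbers of scales and layers. Without that requirement, the filter bound of Gama, Bruna & Ribeiro (2020) contains an eigenvector misalignment term of order up to $\sqrt n$. Koke & Kutyniok (2022) give bounds that do not involve the spectrum, and that are uniform in depth when the upper frame bound is at most $1/2$. These depend on regularity constants of the filters, which grow exponentially in $J$ for diffusion wavelets. Krishnagopal (2026) studies polynomial networks under spectral sparsification, with constants that grow with the filter degree and depend on the depth. We know of no earlier bound for diffusion scattering that is uniform in size, gap, scales and depth together.

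Our deformation measure is the spectral approximation of Spielman & Teng (2011). When the degrees are fixed, such approximation is known to pass to powers of a lazy walk (see Cheng et al., 2015; Ahmadinejad et al., 2020). This controls one wavelet at a time, and summing over the bank costs $\sqrt J$. We remove that loss and let the degrees change. On the real line, Chung (2026) proves scale-uniform stability for a different, lattice-averaged architecture.

Energy decay across layers was proved by Zou & Lerman, Perlmutter et al., and Koke & Kutyniok, using the non-negativity of the hidden signals. Their rates depend on the graph. We use the same non-negativity to obtain a universal rate. This relies on the diffusion bank not being tight; for tight Euclidean wavelet banks, decay can be arbitrarily slow (Führ & Getter, 2024).

Several techniques are borrowed. Paraproducts built from semigroups have been studied under volume doubling and kernel bounds (Frey, 2011; Bernicot et al., 2015), neither of which is available here. We adapt the Bellman function proof of the Carleson embedding theorem (Nazarov & Treil, 1996), a method applied to general Markov semigroups by Carbonaro & Dragičević (2017) and Domelevo et al. (2019). The propagation of errors through layers follows Mallat (2012), and the factor $\log J$ comes from the classical Rademacher–Menshov halving argument.

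## 3 Problem Set-up

### 3.1 Deformations and Dirichlet Energy

In Euclidean space, a change of variables $u\mapsto u-\tau(u)$ multiplies both $\int|\nabla f|^2$ and $\int|f|^2$ by factors $1+O(\|\nabla\tau\|_\infty)$. A small deformation is thus a small relative change of energy and of volume. Both quantities exist on a graph, as the quadratic forms of the Laplacian and of the degree matrix.

### 3.2 Diffusions and Metrics on Graphs

Graphs are connected, have $n\ge2$ nodes, and carry a symmetric weight matrix $W$ with non-negative entries. Let $D$ be the diagonal degree matrix, and put
$$L=D-W,\qquad T=\tfrac12\big(I+D^{-1/2}WD^{-1/2}\big),\qquad H=I-T=\tfrac12D^{-1/2}LD^{-1/2}.$$
The lazy diffusion $T$ satisfies $0\preceq T\preceq I$, where $\preceq$ is the order of quadratic forms. Its eigenvalue $1$ is simple, with unit eigenvector $v=D^{1/2}\mathbf 1/\|D^{1/2}\mathbf 1\|$. Let $\beta_G$ be its second largest eigenvalue, so that $\gamma_G=1-\beta_G$ is the spectral gap. Unmarked norms are Euclidean or operator norms. Primes refer to a second graph $G'$ on the same nodes, and
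$$\gamma=\max(\gamma_G,\gamma_{G'}).$$

**Definition 3.1.** The *diffusion distance* and the *multiscale diffusion distance* are
$$\mathrm d=\|T-T'\|,\qquad \mathrm d_*=\sup_{j\ge0}\big\|T^{2^j}-(T')^{2^j}\big\|.$$
The *distortion* $\delta$ is the least number $\delta\ge 0$ such that, for some $c>0$,
$$(1+\delta)^{-1}L\preceq cL'\preceq(1+\delta)L,\qquad (1+\delta)^{-1}D\preceq cD'\preceq(1+\delta)D. \tag{2}$$

Without self-loops, $D$ is the diagonal of $L$, so the second condition follows from the first. If each edge weight changes by a factor between $(1+\eta)^{-1}$ and $1+\eta$, then $\delta\le\eta$.

GRB minimize $\mathrm d$ over relabelings of $G'$. Our bounds hold for every labeling, and hence for the optimal one, with the signal carried along by the relabeling.

### 3.3 Problem Statement

We seek bounds $\|\Phi_G(x)-\Phi_{G'}(x)\|\le C\varepsilon\|x\|$ in which $C$ is an absolute constant and $\varepsilon$ is linear in one of these three quantities. We also want to know when a dependence on the gap is necessary.

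## 4 Graph Diffusion Scattering

We recall the construction of GRB, which builds on Coifman & Maggioni (2006). Set
$$P_{-1}=I,\qquad P_j=T^{2^j},\qquad \psi_j=P_{j-1}-P_j\quad(j\ge0).$$
The wavelet bank is $\Psi x=(\psi_jx)_{0\le j<J}$, and the average is $Ux=\langle v,x\rangle$. The activation $\rho:\mathbb R\to\mathbb R$ acts entrywise, is non-expansive, and satisfies $\rho(0)=0$. The hidden layers and the representation are
$$u_0=x,\qquad u_{k+1}=\rho\Psi u_k,\qquad \Phi_G(x)=(Uu_k)_{0\le k<m}.$$
Here $u_k$ is an array of signals, $\Psi$ and $U$ act on each signal separately, and arrays carry the $\ell^2$ norm. We allow $J=\infty$ and $m=\infty$. Two graphs are always compared with the same $J$, $m$ and $\rho$.

**Proposition 4.1.** *Every signal satisfies $|Ux|^2+\|\Psi x\|^2\le\|x\|^2$. If $x$ has non-negative entries, then*
$$\|\Psi x\|^2\le\tfrac58\|x\|^2.$$

The first statement is the upper frame bound of GRB, and it gives $\|\Phi_G(x)\|\le\|x\|$. The second applies to every layer after the input when $\rho\ge0$, as for the modulus or ReLU. In that case, on every graph,
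$$\|u_k\|\le(5/8)^{(k-1)/2}\|x\|\quad(k\ge1),\qquad\text{and so}\qquad\sum_{k\ge0}\|u_k\|\le6\|x\|. \tag{3}$$

## 5 Stability of Graph Diffusion Scattering

### 5.1 Stability of Diffusion Wavelets

A change of degrees acts on signals as multiplication by a bounded function. That function need not be smooth, so it can move energy from one coarse scale into all the finer ones. The first lemma bounds the total transfer.

**Lemma 5.1 (Paraproduct inequality).** *For every graph, every real diagonal matrix $b$ and every signal $x$,*
$$\sum_{j\ge0}\|\psi_{j+1}\,b\,P_jx\|^2\le25\,\|b\|^2\|x\|^2.$$

The proof uses that $b$ is diagonal and that $T$ is conjugate to a Markov kernel. The lemma lets us estimate the bank as a whole.

**Lemma 5.2.** *For every $J$,*
$$\|\Psi-\Psi'\|\le\min\Big\{16\,\delta,\ \frac{8\,\mathrm d}{\gamma},\ \big(2+13\lceil\log_2J\rceil\big)\,\mathrm d_*\Big\}.$$
*Moreover, $\mathrm d_*\le5\delta$.*

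Here and below, the entry containing $\log J$ is omitted when $J=\infty$. The average obeys similar bounds, the second of which is a case of the theorem of Davis & Kahan (1970).

**Lemma 5.3.** *We have $\|v-v'\|\le\min\{\delta/2,\ \sqrt2\,\mathrm d/\gamma,\ \sqrt2\,\mathrm d_*\}$.*

### 5.2 Stability of the Scattering Coefficients

**Theorem 5.4.** *Let $G,G'$ be connected weighted graphs on the same nodes, let $1\le J,m\le\infty$, and put*
$$\varepsilon=\min\Big\{\delta,\ \frac{\mathrm d}{\gamma},\ \lceil\log_22J\rceil\,\mathrm d_*\Big\}.$$
*If $\rho\ge0$, then for every signal $x$,*
$$\|\Phi_G(x)-\Phi_{G'}(x)\|\le100\,\varepsilon\,\|x\|, \tag{4}$$
*and every hidden layer satisfies $\|u_k-u_k'\|\le100\,\varepsilon\|x\|$. Without the sign condition on $\rho$, (4) holds for finite $m$ with $17m$ in place of $100$.*

The first entry of $\varepsilon$ gives Lipschitz stability with no dependence on the graph or on the size of the network. The second improves (1) in its own setting: the square root becomes linear, and both the depth and the term in $\gamma^{-3/2}$ disappear. The third uses only diffusion distances. GRB take $J$ of order $\log(1/\gamma)$, and for that choice its dependence on the gap is $\log\log(1/\gamma)$.

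**Corollary 5.5.** *Let $\rho\ge0$, and let $G$ have no self-loops. The following hold for all $J$, $m$ and $x$.*

*(a) If $G$ is unweighted and $r$-regular, and $G'$ reweights its edges while keeping all degrees equal to $r$, then*
$$\|\Phi_G(x)-\Phi_{G'}(x)\|\le400\,r\,\mathrm d\,\|x\|.$$

*(b) For any $G$ and $0<\eta\le\frac12$, there is a reweighted subgraph $G'$, depending only on $G$ and $\eta$, with at most $\lceil(n-1)/\eta^2\rceil$ edges and*
$$\|\Phi_G(x)-\Phi_{G'}(x)\|\le400\,\eta\,\|x\|.$$

Part (a) confirms, for bounded degree and these perturbations, the expectation of GRB that regularity can replace the gap. It covers cycles and periodic grids of any size. Part (b) says that, to fixed accuracy, the whole transform can be computed on a graph with $O(n)$ edges.

### 5.3 Consequences for Diffusion GNNs

GRB also consider trainable networks with feature matrices
$$x^{(1)}=x,\qquad x^{(j+1)}=\rho\big(x^{(j)}\theta_1^{(j)}+P_{j-1}x^{(j)}\theta_2^{(j)}\big),\qquad1\le j\le J<\infty.$$
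Their bound for these networks contains the inverse gap. In terms of distortion, the gap is again unnecessary.

**Corollary 5.6.** *With $a_j=\|\theta_1^{(j)}\|+\|\theta_2^{(j)}\|$, the outputs satisfy, in Frobenius norm,*
$$\big\|x_G^{(J+1)}-x_{G'}^{(J+1)}\big\|_F\le5\,\delta\,\|x\|_F\sum_{j=1}^J\|\theta_2^{(j)}\|\prod_{i\ne j}a_i.$$

## 6 Examples and Lower Bounds

We test Theorem 5.4 on two families whose coefficients can be computed exactly. Take $\rho=|\cdot|$ and $m\ge2$. Split $n=2N\ge4$ nodes into two equal communities, and let $z$ equal $n^{-1/2}$ on one and $-n^{-1/2}$ on the other.

For $0<g\le\frac12$, let $G_g$ have weight $(1-g)/(N-1)$ between distinct nodes of the same community, and weight $g/N$ between nodes of different communities. All degrees equal $1$.

**Proposition 6.1.** *Let $0<g\le1/64$, $g<g'\le2g$ and $J\ge\log_2(1/g)$. The graphs $G_g$ and $G_{g'}$ have gaps $g$ and $g'$, and satisfy $\mathrm d=g'-g$ and $\delta\le(g'-g)/g$. For every unit signal $x$,*
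$$\|\Phi_{G_{g'}}(z)-\Phi_{G_g}(x)\|\ge\frac{g'-g}{50\,g}.$$

Since $x$ is arbitrary, no relabeling helps. The right side is at least $\frac1{50}\max(\delta,\mathrm d/\gamma)$, so the first two bounds in Theorem 5.4 are optimal up to the constant.

Now take $g'=2g\to0$. The two diffusions commute and their eigenvalues differ by at most $g$, so $\|T^s-(T')^s\|\to0$ for each fixed $s>0$. The representations nevertheless stay at least $1/50$ apart. Thus no diffusion distance at a fixed time gives a bound uniform in the gap and the scales, even when all degrees are equal.

The Gromov–Hausdorff distance proposed by GRB is
$$d^s_{\mathrm{GH}}=\min_\pi\max_{i,k}\Big|\,\|T^s(e_i-e_k)\|-\|(T')^s(e_{\pi(i)}-e_{\pi(k)})\|\,\Big|,$$
where $\pi$ ranges over permutations and the $e_i$ are the coordinate vectors.

**Proposition 6.2.** *Let $G$ be the complete bipartite graph between the two communities, and let $G'$ be the complete graph. Both gaps are at least $\frac12$, and $d^s_{\mathrm{GH}}\le3/\sqrt n$ for all $s>0$. Yet $\|\Phi_G(z)-\Phi_{G'}(x)\|\ge\frac13$ for every unit signal $x$ and every $J\ge1$.*

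With this normalization of $d^s_{\mathrm{GH}}$, diffusion scattering therefore has no modulus of continuity independent of $n$, even for large gaps.

## 7 Conclusions

Diffusion scattering is Lipschitz stable under relative changes of the Laplacian, with one constant for all graphs, scales and depths. In the one-step diffusion distance its worst-case sensitivity has exactly the order of the inverse gap. In the Gromov–Hausdorff distance of GRB there is no size-independent guarantee.

We have not optimized the constant $100$, and we treat only graphs of equal size. We do not know whether the factor $\log J$ in front of $\mathrm d_*$ can be removed. It would also be useful to extend the results to tight wavelet frames, for which Proposition 4.1 is not available.

## A Proof of Proposition 4.1

We have $\psi_j=p_j(T)$, where $p_0(\lambda)=1-\lambda$ and $p_j(\lambda)=\lambda^{2^{j-1}}-\lambda^{2^j}$ for $j\ge1$. On $[0,1]$, we have $0\le p_j\le\frac14$ for $j\ge1$, and $\sum_{j\ge1}p_j(\lambda)\le\lambda$ by telescoping. Hence
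$$\sum_{j\ge0}p_j(\lambda)^2\le(1-\lambda)+\tfrac14\lambda,\qquad\text{so}\qquad\|\Psi x\|^2\le\|x\|^2-\tfrac34\langle x,Tx\rangle.$$
Since $\Psi v=0$ and $T\succeq0$, applying this to $x-(Ux)v$ gives the first claim. The matrix $T-\frac12I$ has non-negative entries. So $\langle x,Tx\rangle\ge\frac12\|x\|^2$ when $x$ has non-negative entries, which gives the second claim. ∎

## B Proof of Lemma 5.1

Assume $\|b\|\le1$, and regard $b$ as a function on the nodes. In this proof, products of functions are pointwise, and $\|f\|_D^2=\sum_iD_{ii}f(i)^2$.

The matrix $K_j=D^{-1/2}P_jD^{1/2}=\big(\frac12(I+D^{-1}W)\big)^{2^j}$ is stochastic. It is self-adjoint for $\|\cdot\|_D$, has spectrum in $[0,1]$, and preserves the sum $\sum_iD_{ii}f(i)$. Put
$$w=D^{-1/2}x,\qquad w_j=K_jw,\qquad b_j=K_jb.$$
Then $\|w\|_D=\|x\|$ and $|b_j|\le1$. Since $K_{j+1}=K_j^2$, we have $w_{j+1}=K_jw_j$ and $b_{j+1}=K_jb_j$. Also,
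$$\|\psi_{j+1}bP_jx\|=\|(I-K_j)K_j(bw_j)\|_D.$$

Let $\sigma_j(f)=\big(K_j(f^2)-(K_jf)^2\big)^{1/2}$. Its value at node $i$ is the standard deviation of $f$ under the probability $K_j(i,\cdot)$. Since $1-\lambda^2\ge(1-\lambda)^2$ on $[0,1]$,
$$\|\sigma_j(f)\|_D^2=\|f\|_D^2-\|K_jf\|_D^2\ge\|(I-K_j)f\|_D^2. \tag{5}$$
Taking $f=w_j$ and telescoping gives
$$\sum_j\|\sigma_j(w_j)\|_D^2\le\|x\|^2. \tag{6}$$

**Step 1: reduction to local variances.** Write
$$K_j(bw_j)=\big[K_j(bw_j)-b_jw_{j+1}\big]-b_j\,(I-K_j)w_j+b_jw_j.$$
The bracket is the covariance of $b$ and $w_j$ under $K_j(i,\cdot)$. Its absolute value is therefore at most $\sigma_j(b)\sigma_j(w_j)\le\sigma_j(w_j)$. By (5), the second term has norm at most $\|\sigma_j(w_j)\|_D$. Apply the contraction $I-K_j$, and use (5) on the third term:
$$\|\psi_{j+1}bP_jx\|\le2\|\sigma_j(w_j)\|_D+\|\sigma_j(b_jw_j)\|_D.$$

Fix a node $i$ and write $b_jw_j=b_j\,(w_j-w_{j+1}(i))+w_{j+1}(i)\,b_j$. Standard deviation is a seminorm, and it is at most the root mean square. Since $w_{j+1}(i)$ is the mean of $w_j$ under $K_j(i,\cdot)$, we get, pointwise,
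$$\sigma_j(b_jw_j)\le\sigma_j(w_j)+|w_{j+1}|\,\sigma_j(b_j).$$
Therefore
$$\|\psi_{j+1}bP_jx\|\le3\|\sigma_j(w_j)\|_D+\|w_{j+1}\sigma_j(b_j)\|_D. \tag{7}$$

**Step 2: a Carleson estimate.** Let $f_j=w_j^2/(2-b_j^2)$, so that $0\le f_j\le w_j^2$. By Cauchy–Schwarz,
$$w_{j+1}^2=(K_jw_j)^2\le(K_jf_j)\cdot K_j(2-b_j^2).$$
Here $K_j(2-b_j^2)=2-b_{j+1}^2-\sigma_j(b_j)^2$. Both this quantity and $2-b_{j+1}^2$ lie in $[1,2]$. Hence
$$K_jf_j-f_{j+1}\ge\frac{w_{j+1}^2}{2-b_{j+1}^2-\sigma_j(b_j)^2}-\frac{w_{j+1}^2}{2-b_{j+1}^2}\ge\tfrac14\,w_{j+1}^2\,\sigma_j(b_j)^2.$$
Sum over nodes with weights $D_{ii}$. As $K_j$ preserves this sum, the left side then telescopes in $j$, and
$$\sum_j\|w_{j+1}\sigma_j(b_j)\|_D^2\le4\sum_iD_{ii}f_0(i)\le4\|x\|^2. \tag{8}$$

By (6), (7), (8) and Minkowski's inequality, $\big(\sum_j\|\psi_{j+1}bP_jx\|^2\big)^{1/2}\le(3+2)\|x\|$. ∎

## C Proof of Lemma 5.2

For a sequence of matrices, write
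$$\|(Y_j)\|_{\mathrm c}=\sup_{\|x\|=1}\Big(\sum_{j\ge0}\|Y_jx\|^2\Big)^{1/2}.$$
Proposition 4.1 gives $\|(\psi_j)\|_{\mathrm c}\le1$. For the first two bounds it suffices to treat $J=\infty$.

### C.1 The bounds in terms of $\delta$

We use three scalar inequalities. For $\lambda\in[0,1]$ and integers $1\le a\le t$,
$$\sum_{r\ge1}(1-\lambda)\lambda^{2r-2}\le1,\qquad\sum_{r\ge1}r(1-\lambda)^2\lambda^{2r-2}\le1,\qquad0\le\lambda^{t-a}-\lambda^t\le\frac at. \tag{9}$$
For $\lambda<1$ the two sums equal $(1+\lambda)^{-1}$ and $(1+\lambda)^{-2}$. The last inequality follows from $y^{1-\theta}\le(1-\theta)y+\theta$ with $y=\lambda^t$ and $\theta=a/t$.

**Interpolation.** Rescaling $W'$ changes neither $T'$ nor $v'$, so assume $c=1$ in (2). Then $\pm(L'-L)\preceq\delta L$ and $\pm(L'-L)\preceq\delta L'$, and likewise for $D$. Along the path of graphs $W_\tau=(1-\tau)W+\tau W'$, $0\le\tau\le1$, we therefore have
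$$\pm\dot L_\tau\preceq\delta L_\tau,\qquad\pm\dot D_\tau\preceq\delta D_\tau,$$
where a dot denotes the derivative in $\tau$.

Fix $\tau$ and drop it from the notation. Put $b=D^{-1}\dot D$ and $F=\frac12D^{-1/2}\dot LD^{-1/2}$. The matrix $b$ is diagonal with $\|b\|\le\delta$. Since $\pm F\preceq\delta H$, the matrix $F$ vanishes on $\ker H$, and $F=H^{1/2}BH^{1/2}$ for some $B$ with $\|B\|\le\delta$. Differentiation gives
$$\dot H=F-\tfrac12(bH+Hb)=F-Hb+\tfrac12(Hb-bH). \tag{10}$$
For a matrix $E$, and with $t=2^j$, define
$$X_j[E]=\sum_{r=1}^tT^{t-r}E\,T^{r-1},\qquad X_{-1}[E]=0,\qquad Z_j[E]=X_j[E]-X_{j-1}[E].$$
Then $\dot P_j=-X_j[\dot H]$ and $\dot\psi_j=Z_j[\dot H]$. We treat the three terms of (10) in turn.

**The term $F$.** Let $y_r=H^{1/2}T^{r-1}x$, so that
$$X_j[F]x=\sum_{r=1}^tT^{t-r}H^{1/2}By_r.$$
By (9), $\sum_r\|y_r\|^2\le\|x\|^2$. The adjoint form of this bound is
$$\Big\|\sum_{k\ge0}T^kH^{1/2}\xi_k\Big\|^2\le\sum_k\|\xi_k\|^2 \tag{11}$$
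for any finitely many vectors $\xi_k$. In particular, $\|X_j[F]\|\le\delta$.

Split the sum at $r=t/2$. By (11), the part with $t/2<r\le t$ has squared norm at most $\delta^2\sum_{t/2<r\le t}\|y_r\|^2$. These ranges are disjoint as $j$ varies, so the squared norms add up to at most $\delta^2\|x\|^2$.

For $r\le t/2$, the last inequality in (9) gives $\|T^{t-r}H^{1/2}\|^2\le1/(2(t-r)+1)\le1/t$. By Cauchy–Schwarz and $\sum_{r\le t/2}r^{-1/2}\le\sqrt{2t}$, this part has squared norm at most
$$\frac{\delta^2}t\Big(\sum_{r\le t/2}\|y_r\|\Big)^2\le\delta^2\sum_{r\le t/2}\sqrt{2r/t}\;\|y_r\|^2.$$
For fixed $r$, the sum of $\sqrt{2r/t}$ over dyadic $t\ge2r$ is at most $(1-2^{-1/2})^{-1}<4$. So these squared norms add up to at most $4\delta^2\|x\|^2$.

Thus $\|(X_j[F])\|_{\mathrm c}\le3\delta$, and
$$\|(Z_j[F])\|_{\mathrm c}\le6\delta. \tag{12}$$

**The term $Hb$.** In $X_j[Hb]=\sum_{l=1}^tT^{t-l}Hb\,T^{l-1}$, substitute $T^{l-1}=T^t+\sum_{r=l}^tHT^{r-1}$. Since $\sum_{l=1}^rT^{t-l}H=T^{t-r}-T^t$, we obtain $X_j[Hb]=M_j+R_j$, where
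$$M_j=(I-P_j)\,b\,P_j,\qquad R_j=\sum_{r=1}^t(T^{t-r}-T^t)\,b\,HT^{r-1}.$$
Set $M_{-1}=R_{-1}=0$.

Let $h_r=\|HT^{r-1}x\|$. By (9), $\sum_rrh_r^2\le\|x\|^2$ and
$$\|R_jx\|^2\le\delta^2\Big(\sum_{r\le t}\frac rt\,h_r\Big)^2\le\frac{\delta^2}t\sum_{r\le t}r^2h_r^2.$$
The sum of $1/t$ over dyadic $t\ge r$ is at most $2/r$. Hence $\|(R_j)\|_{\mathrm c}\le\sqrt2\,\delta$. In particular, $\|X_j[Hb]\|\le(1+\sqrt2)\delta$.

For $j\ge0$, expanding both sides shows that
$$M_j-M_{j-1}=\psi_j\,b\,P_{j-1}-(I-P_j)\,b\,\psi_j.$$
Lemma 5.1 for $j\ge1$, together with $\|\psi_0b\|\le\delta$, gives $\|(\psi_jbP_{j-1})\|_{\mathrm c}\le\sqrt{26}\,\delta$. Proposition 4.1 gives $\|((I-P_j)b\psi_j)\|_{\mathrm c}\le\delta$. Therefore
$$\|(Z_j[Hb])\|_{\mathrm c}\le\big(\sqrt{26}+1+2\sqrt2\big)\delta\le9\delta. \tag{13}$$

**The commutator.** Let $E=\frac12(Hb-bH)=\frac12(bT-Tb)$. The sum defining $X_j[E]$ telescopes to $\frac12(bP_j-P_jb)$, so $Z_j[E]=\frac12(\psi_jb-b\psi_j)$. Hence $\|X_j[E]\|\le\delta$ and
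$$\|(Z_j[E])\|_{\mathrm c}\le\delta. \tag{14}$$

Adding (12), (13) and (14) gives $\|(\dot\psi_j)\|_{\mathrm c}\le16\delta$. The three bounds on $X_j$ give $\|\dot P_j\|\le(3+\sqrt2)\delta\le5\delta$. Integrating over $\tau\in[0,1]$ proves $\|\Psi-\Psi'\|\le16\delta$ and $\mathrm d_*\le5\delta$.

### C.2 The bound in terms of $\mathrm d/\gamma$

Since $\|\Psi-\Psi'\|\le2$, we may assume $\mathrm d\le\gamma/4$. Let $\beta=\max(\beta_G,\beta_{G'})$. Weyl's inequality gives $|\beta_G-\beta_{G'}|\le\mathrm d$, so $1-\beta\ge3\gamma/4$.

Put $E=T-T'$, $\Pi=vv^{\mathsf T}$ and $S_l=T^l-\Pi$, and define $\Pi'$ and $S_l'$ likewise. Then $\|S_l\|,\|S_l'\|\le\beta^l$. Also $\Pi E\Pi'=0$, because $\Pi T=\Pi$ and $T'\Pi'=\Pi'$. For $j\ge0$ it follows that
$$P_j-P_j'=\sum_{k+l=2^j-1}T^kE\,(T')^l=\sum_{0\le l<2^j}\big(\Pi ES_l'+S_lE\Pi'\big)+N_j,$$
where $N_j=\sum_{k+l=2^j-1}S_kES_l'$. These remainders satisfy
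$$\sum_{j\ge0}\|N_j\|\le\mathrm d\sum_{j\ge0}2^j\beta^{2^j-1}\le\mathrm d\Big(1+2\sum_{l\ge1}\beta^l\Big)\le\frac{2\,\mathrm d}{1-\beta}.$$
On taking consecutive differences in $j$, each index $l$ occurs once and each $N_j$ occurs twice. Thus
$$\|\Psi-\Psi'\|\le\sum_j\|\psi_j-\psi_j'\|\le\frac{2\,\mathrm d}{1-\beta}+\frac{4\,\mathrm d}{1-\beta}\le\frac{8\,\mathrm d}\gamma.$$

### C.3 The bound in terms of $\mathrm d_*$

For $a\ge0$ and $-1\le j\le a$, put $C_{a,j}=P_a(I-P_j)-P_a'(I-P_j')$. Then $C_{a,-1}=0$. We claim that
$$\|C_{a,j}\|\le\kappa_{a-j}\,\mathrm d_*,\qquad\text{where }\kappa_k=\min(2,\,16\cdot2^{-k}). \tag{15}$$
Note that $\sum_{k\ge0}\kappa_k^2=52/3<18$.

The bound $2\mathrm d_*$ holds because all the factors are contractions, and this settles $j=a$. For $0\le j<a$, let $\alpha=2^{j-a+1}\in(0,1]$ and $f(\lambda)=\lambda^2-\lambda^{2+\alpha}$. Then $C_{a,j}=f(P_{a-1})-f(P_{a-1}')$. The binomial series $f(1-y)=\sum_{k\ge1}c_ky^k$ has
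$$c_1=\alpha,\qquad c_2=-\tfrac12\alpha(3+\alpha),\qquad c_k\ge0\quad(k\ge3).$$
Differentiating and letting $y\uparrow1$ gives $\sum_kkc_k=-f'(0)=0$. Hence $\sum_kk|c_k|=4|c_2|\le8\alpha$. The contractions $Y=I-P_{a-1}$ and $Y'=I-P_{a-1}'$ satisfy $\|Y^k-(Y')^k\|\le k\,\mathrm d_*$. So $\|C_{a,j}\|\le8\alpha\,\mathrm d_*$, which proves (15).

Let $\Delta_j=\psi_j-\psi_j'$, fix $a\ge0$, and put $\Theta=P_a-P_a'$. Then
$$\begin{aligned}\Delta_j&=\Delta_j(I-P_a')+\big[C_{a,j}-C_{a,j-1}-\psi_j\Theta\big]&&(0\le j\le a),\\ \Delta_j&=\Delta_jP_a'+\big[C_{j-1,a}-C_{j,a}+\psi_j\Theta\big]&&(j>a).\end{aligned}$$
By (15), the terms $C$ contribute at most $2\sqrt{18}\,\mathrm d_*$ to $\|\cdot\|_{\mathrm c}$ on each of the two ranges, and hence at most $12\,\mathrm d_*$ on their union. The terms $\pm\psi_j\Theta$ contribute at most $\mathrm d_*$. The sequence of brackets therefore has norm at most $13\,\mathrm d_*$.

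For a finite interval $\mathcal I$ of scales, let $\nu(\mathcal I)=\|(\Delta_j)_{j\in\mathcal I}\|_{\mathrm c}$. Split $\mathcal I$ into $\mathcal I_1=\{j\in\mathcal I:j\le a\}$ and $\mathcal I_2=\{j\in\mathcal I:j>a\}$. Since $\|(I-P_a')x\|^2+\|P_a'x\|^2\le\|x\|^2$, the identities above give
$$\nu(\mathcal I)\le\max\{\nu(\mathcal I_1),\nu(\mathcal I_2)\}+13\,\mathrm d_*.$$
A single scale has $\nu\le2\mathrm d_*$. Halving $\{0,\dots,J-1\}$ at most $\lceil\log_2J\rceil$ times finishes the proof. ∎

## D Proof of Lemma 5.3

Along the path of Appendix C.1, $\dot v=\frac12(I-vv^{\mathsf T})bv$. Hence $\|v-v'\|\le\delta/2$.

Let $\theta$ be the angle between $v$ and $v'$. Both vectors are positive, so $\theta\le\pi/2$ and $\|v-v'\|^2=2-2\cos\theta\le2\sin^2\theta$. We have
$$\gamma_G\sin\theta\le\|Hv'\|=\|(T'-T)v'\|\le\mathrm d,$$
and the same holds with the graphs exchanged. So $\sin\theta\le\mathrm d/\gamma$. Finally, $P_j\to vv^{\mathsf T}$ and $P_j'v'=v'$, so $\sin\theta=\lim_j\|(P_j'-P_j)v'\|\le\mathrm d_*$. ∎

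## E Proof of Theorem 5.4

Let $\mathcal Ax=(Ux,\Psi x)$. Proposition 4.1 gives $\|\mathcal A\|\le1$. Lemmas 5.2 and 5.3 give $\|\Psi-\Psi'\|\le16\varepsilon$ and $\|v-v'\|\le\sqrt2\,\varepsilon$, so $\|\mathcal A-\mathcal A'\|\le\sqrt{258}\,\varepsilon$. The same bounds hold for the action on arrays. Define
$$\mathcal E_k=\Big(\sum_{i<k}\|Uu_i-U'u_i'\|^2+\|u_k-u_k'\|^2\Big)^{1/2},$$
so that $\mathcal E_0=0$. Since $\rho$ is non-expansive,
$$\mathcal E_{k+1}^2\le\sum_{i<k}\|Uu_i-U'u_i'\|^2+\big\|\mathcal A(u_k-u_k')+(\mathcal A-\mathcal A')u_k'\big\|^2.$$
The triangle inequality in the direct sum then gives $\mathcal E_{k+1}\le\mathcal E_k+\sqrt{258}\,\varepsilon\|u_k'\|$. Hence
$$\mathcal E_k\le\sqrt{258}\,\varepsilon\sum_{i<k}\|u_i'\|.$$

If $\rho\ge0$, then (3) yields $\mathcal E_k\le6\sqrt{258}\,\varepsilon\|x\|\le100\,\varepsilon\|x\|$ for every $k$. This bounds the hidden layers and proves (4) for finite $m$. The case $m=\infty$ follows by monotone convergence.

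For general $\rho$ we still have $\|u_i'\|\le\|x\|$, so $\mathcal E_m\le17m\,\varepsilon\|x\|$. ∎

## F Proofs of Corollaries 5.5 and 5.6

**Corollary 5.5(a).** On each edge, $|W_{ik}'-1|=2r|T_{ik}'-T_{ik}|\le2r\mathrm d$. If $2r\mathrm d\le\frac12$, all the new weights lie between $(1+4r\mathrm d)^{-1}$ and $1+4r\mathrm d$. Then $\delta\le4r\mathrm d$, and Theorem 5.4 applies. Otherwise the trivial bound $2\|x\|$ suffices.

**Corollary 5.5(b).** Batson, Spielman & Srivastava (2012, Theorem 1.1) prove that, for $0<\eta<1$, every weighted graph on $n$ nodes has a reweighted subgraph with at most $\lceil(n-1)/\eta^2\rceil$ edges such that
$$L\preceq L'\preceq\Big(\frac{1+\eta}{1-\eta}\Big)^2L.$$
This subgraph is connected, and comparing diagonals gives the same inequalities for $D$ and $D'$. Taking $c=(1-\eta)/(1+\eta)$ in (2) gives $\delta\le2\eta/(1-\eta)\le4\eta$. Theorem 5.4 applies.

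**Corollary 5.6.** We have $\|x_{G'}^{(j)}\|_F\le\|x\|_F\prod_{i<j}a_i$. The errors $\omega_j=\|x_G^{(j)}-x_{G'}^{(j)}\|_F$ satisfy $\omega_1=0$ and
$$\omega_{j+1}\le a_j\omega_j+\mathrm d_*\|\theta_2^{(j)}\|\,\|x_{G'}^{(j)}\|_F.$$
Iterate, and use $\mathrm d_*\le5\delta$. ∎

## G Proofs of Propositions 6.1 and 6.2

In both examples $v=n^{-1/2}\mathbf 1=|z|$.

**Proposition 6.1.** On $G_g$, the matrix $H=L/2$ has eigenvalue $0$ on $v$ and eigenvalue $g$ on $z$. On their orthogonal complement it has eigenvalue
$$h(g)=\tfrac12\Big(1+\frac{1-g}{N-1}\Big)\in\big[\tfrac12,1\big].$$
Since $0\le h(g)-h(g')\le(g'-g)/2$, we have $1\le h(g)/h(g')\le g'/g$. The statements about the gaps, $\mathrm d$ and $\delta$ follow.

Choose $t=2^{j-1}$ with $\frac1{16}<tg\le\frac18$. Then $t\ge8$ and $j<J$. We have $\psi_j=q(H)$ with $q(s)=(1-s)^t-(1-s)^{2t}$. For $0\le s\le2g$, we have $(1-s)^t\ge1-ts\ge\frac34$, and hence
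$$q'(s)=t(1-s)^{t-1}\big(2(1-s)^t-1\big)\ge\frac{3t}8>\frac1{50\,g}.$$
In particular, $q(g)>\frac1{50}>2^{-t}\ge q(h(g))$. So on $G_g$ we have $\|\psi_j\|=q(g)$, and $U|\psi_jx|\le q(g)$ for every unit $x$. On $G_{g'}$, the same coefficient of $z$ equals $q(g')$. The difference is at least $q(g')-q(g)\ge(g'-g)/(50g)$.

**Proposition 6.2.** The matrix $T$ has eigenvalue $1$ on $v$, eigenvalue $0$ on $z$, and eigenvalue $\frac12$ on their orthogonal complement. With $\eta=1/(n-1)$, the matrix $T'$ has eigenvalue $\mu=(1-\eta)/2$ on all of $v^\perp$. This gives the gaps.

For $s>0$, we have $0\le2^{-s}-\mu^s\le2^{-s}\max(1,s)\,\eta\le\eta$. Therefore
$$\big\|\big(T^s-(T')^s\big)(e_i-e_k)\big\|\le|\langle z,e_i-e_k\rangle|+\sqrt2\,\eta\le\frac2{\sqrt n}+\frac{\sqrt2}{n-1}\le\frac3{\sqrt n},$$
which bounds $d^s_{\mathrm{GH}}$. Finally, $U|\psi_0z|=1$ on $G$, whereas $U'|\psi_0'x|\le1-\mu\le\frac23$ on $G'$ for every unit $x$. ∎
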